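# Sharp Mistake Bounds for Loss-Ranked k-Best Learning on Separable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-best max-margin algorithms of Mančev and Todorović learn from the $k$ labelings with the largest loss. We determine how $k$ affects their worst-case number of mistakes on sequences of length $T$ over $q$ labels. We assume Hamming cost, normalized features, a separator of norm at most $B$, exactly solved sub-problems and a regularization parameter $C\ge1$. Let $m$ be the $k$th largest cost of an incorrect labeling. Then k-best MIRA makes at most $(2m-1)B^2$ mistakes and k-best LaRank at most $m^2B^2$. For $m\ge2$ and arbitrary features, both constants are attained as $B\to\infty$, the second on very long streams. For $k\le(q-1)^T$ they are attained with unary features and are the same as for $k=1$. Thus exponentially long lists need not help, and reprocessing old examples raises the worst case from linear to quadratic in $T$. For $q\ge3$, the restricted passive-aggressive algorithm loses a factor of order $T$ even with a complete list.

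**Keywords:** structured learning, sequence labeling, k-best approach, mistake bounds, lower bounds

## 1. Introduction

A structured classifier has exponentially many margin constraints on each example, and a k-best algorithm uses only $k$ of them at a time. Mančev and Todorović [1] study k-best versions of MIRA, the sequential dual method (SDM), LaRank and the passive-aggressive (PA) algorithm, with lists ranked by the cost-augmented loss. They also introduce a restricted PA algorithm (RPA) in order to extend the prediction loss bound of Crammer et al. [2]. Their guarantees do not improve with $k$, and they point out that the effect of $k$ lacks a theoretical account. They carry the PA regret bound over to LaRank as well, and expect reprocessing to make the actual regret much smaller.

In this paper we ask how far such guarantees can be improved on separable data. In the normalization of Section 3, the loss bound of [1, 2] gives $T^2B^2$ mistakes. The answer depends on $k$ through one number, the $k$th largest Hamming cost $m$. For $C\ge1$ and exactly solved sub-problems, our contributions are:

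- Upper bounds of $(2m-1)B^2$ mistakes for MIRA and the first epoch of SDM, $2mB^2$ for PA and $(2T-1)B^2$ for RPA. For $m\ge2$ and $B\to\infty$, the constant $2m-1$ is a lower bound for all four.
- The sharp constant $m^2$ for LaRank, for $m\ge2$ and any positive number of reprocessing steps, on sufficiently long streams. So for $m=T$ the bound inherited from PA is tight for LaRank, although it is loose for PA itself.
- A lower bound of $(T-3)B^2$ for RPA with the complete list, for $q\ge3$ and large $B$. Unrestricted PA makes at most $2B^2$ mistakes with this list.
- For $k\le(q-1)^T$ and large $T$ and $B$, a distribution on which MIRA, SDM, PA and RPA still mislabel most sequences after one pass over order $TB^2$ independent examples, even with averaging.

The sharp constants allow arbitrary features. With unary features they remain exact for $k\le(q-1)^T$, and they hold within an absolute factor for the other $k$ with $m\ge2$.

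Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 contains the bounds, Section 5 discusses them, and the last section concludes the paper. Two constructions are deferred to the Appendix.

## 2. Related work

Crammer et al. [3] and McDonald et al. [4] introduce k-best MIRA. The lists in [4] are ranked by the model score and so contain the prediction. Those in [1] are ranked by the loss and may omit it. Crammer et al. [2] analyze both choices for $k=1$, under the names prediction-based and max-loss updates, with a common bound. Bordes et al. [5] analyze LaRank for sequence labeling through the increase of the dual objective, following Shalev-Shwartz and Singer [6]. Our upper bounds combine this dual argument with the norm comparison of Novikoff [7]. The additional ingredient is a count of the labelings that a list can omit.

Sarawagi and Gupta [8] and Choi et al. [9] observe that margin scaling can divert training toward costly labelings which are already separated. They respond with other training objectives and inference methods. Our examples exploit the same effect, and show how long it can persist and which list lengths remove it.

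Lists have also been used in further MIRA variants, evaluated empirically by Ringel et al. [10], and as optimization oracles by Pillutla et al. [11] and Ding et al. [12]. We are not aware of earlier mistake lower bounds for the algorithms of [1] as a function of $k$.

## 3. Structural max-margin updates

The outputs are the sequences $y\in\{0,\dots,q-1\}^T$, where $q,T\ge2$. For an example $(x^n,y^n)$, let $L_n(y)$ be the Hamming distance from $y$ to $y^n$, and define

$$\Delta F_n(y)=F(x^n,y^n)-F(x^n,y),\qquad \ell_n(w;y)=L_n(y)-w\cdot\Delta F_n(y).\tag{1}$$

We omit $n$ when the example is fixed. The *prediction* $\hat y$ maximizes the score $w\cdot F(x^n,y)$, or equivalently $\ell(w;y)-L(y)$. A round is a *mistake* if $\hat y\ne y^n$ before the example is processed. The number of mistakes is $M$.

The data are *$B$-separable* if there is a vector $u$ with $\|u\|\le B$ such that

$$\|\Delta F_n(y)\|\le L_n(y)\le u\cdot\Delta F_n(y)\qquad\text{for all }n,y.\tag{2}$$

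The right inequality is the usual margin constraint. The left one is a normalization. A first-order chain whose local feature vectors have norm at most $r/4$ satisfies $\|\Delta F\|\le rL$, and dividing the features by $r$ replaces $B$ by $rB$ and $C$ by $r^2C$.

In our constructions the correct sequence is $0=(0,\dots,0)$, and we specify an example by its map $\Delta F$. The example is *unary* if $\Delta F(y)=\sum_t f_t(y_t)$ with $f_t(0)=0$.

The *list* $S$ consists of the $k$ sequences with the largest loss, or of all sequences if $k\ge q^T$. Ties are broken by any fixed rule. Each algorithm starts from $w=0$. On a new example it chooses $\alpha_y\ge0$ for the incorrect $y\in S$. The new parameters, the *size* of the update and its *gain* are

$$w'=w+\sum_y\alpha_y\Delta F(y),\qquad a=\sum_y\alpha_yL(y),\qquad G=\sum_y\alpha_y\ell(w;y)-\tfrac12\|w'-w\|^2.\tag{3}$$

In this notation the algorithms of [1] are as follows.

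- **MIRA** maximizes $G$ subject to $\alpha_y\le C$ for each $y$.
- **SDM** maximizes $G$ subject to $\sum_y\alpha_y\le C$. We consider its first epoch only.
- **PA** sweeps through $S$ in non-increasing order of initial loss. At $y$ it takes the step $\min\{C,\max(0,\ell)/\|\Delta F(y)\|^2\}$, where $\ell$ is the current loss of $y$.
- **RPA** does the same, but skips $y$ if its current loss is below that of the current prediction.
- **LaRank** ([1], Algorithm 3) makes the SDM update on example $n$ and then performs $J$ further operations. Each draws an example uniformly from $1,\dots,n$ and maximizes the dual objective over the multipliers of its stored sequences, with total at most $C$. Of these operations, $n_R$ are ProcessOld operations, which first add the current list of the drawn example to its stored sequences.

All maximizations are exact. We call the first four algorithms *memoryless*. They have two properties.

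**(P1)** If $w'\ne w$, then $\ell(w';y)\ge0$ for some incorrect $y\in S$.

**(P2)** For each incorrect $y\in S$, either $a\ge C$, or the loss of $y$ is non-positive at some moment of the update. For RPA this is asserted only for the first sequence of $S$.

For MIRA and SDM, both follow from the optimality conditions, because $\partial G/\partial\alpha_y=\ell(w';y)$. For PA and RPA, (P1) holds at the sequence of the last non-zero step, and (P2) follows from the formula for the step.

## 4. Mistake bounds for k-best algorithms

For $k<q^T$ define

$$m=\max\Big\{j\ge1:\ \sum_{i=j}^{T}\binom Ti(q-1)^i\ge k\Big\},\tag{4}$$

and put $m=1$ for $k\ge q^T$. Fewer than $k$ sequences have cost greater than $m$. Note that $m=T$ exactly when $k\le(q-1)^T$. Throughout, $o(1)$ refers to $B\to\infty$ with the other parameters fixed.

### 4.1. Upper bounds

**Lemma 1.** *In a round with a mistake, the list contains an incorrect $y$ with $\ell(w;y)\ge L(y)/m$.*

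*Proof.* We have $\ell(w;\hat y)\ge L(\hat y)\ge1$. If $\hat y\in S$, take $y=\hat y$. Otherwise $S$ consists of $k$ sequences with loss at least 1. They are all incorrect, and one of them has cost at most $m$. ∎

**Theorem 1.** *Let the data be $B$-separable and let $C\ge1/m$.*

*(a) MIRA and SDM satisfy $M\le(2m-1)B^2$.*

*(b) PA satisfies $M\le 2mB^2$. Both PA and RPA satisfy $M\le(2T-1)B^2$.*

*(c) LaRank satisfies $M\le m^2B^2$. On a fixed stream of $N$ examples it also satisfies $\mathbb E M\le2m\,(1+J+J\ln N)B^2$.*

*Proof.* Write $w=\sum_{n,y}\lambda_{n,y}\Delta F_n(y)$ with the current multipliers, and put

$$\Lambda=\sum_{n,y}\lambda_{n,y}L_n(y),\qquad D=\Lambda-\tfrac12\|w\|^2 .$$

Thus $D$ is the dual objective. An update (3) adds $a$ to $\Lambda$ and $G$ to $D$, and no operation decreases $D$. By (2), $\Lambda\le u\cdot w\le B\|w\|$, so

$$0\le D\le\Lambda-\frac{\Lambda^2}{2B^2}.\tag{5}$$

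In particular $\Lambda\le2B^2$ and $D\le B^2/2$ at all times.

Consider a mistake and the sequence $y$ of Lemma 1. During the update the parameters stay within distance $a$ of $w$, so the loss of $y$ falls by at most $aL(y)$. For MIRA, SDM and PA, property (P2) therefore gives $a\ge1/m$. For MIRA and SDM, the single multiplier $\alpha_y=1/(mL(y))$ is feasible, which gives $G\ge1/(2m^2)$.

(a) At the end, $\Lambda\ge M/m$ and $D\ge M/(2m^2)$. If $M\le mB^2$ we are done. Otherwise, since the right side of (5) decreases for $\Lambda\ge B^2$,

$$\frac{M}{2m^2}\le\frac Mm-\frac{M^2}{2m^2B^2},$$

which is the claim.

(b) The first bound follows from $M/m\le\Lambda\le2B^2$. On a mistake, the first sequence of the list has loss at least $1\ge L/T$. The step on it maximizes the gain in its own multiplier, so this step alone has size at least $1/T$ and gain at least $1/(2T^2)$. Now repeat (a) with $T$ in place of $m$.

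(c) The first bound follows from $M/(2m^2)\le D\le B^2/2$. A reprocessing operation lowers $\Lambda$ by at most the share of the drawn example. After $n$ examples this share has expectation at most $2B^2/n$. Hence $\mathbb EM/m\le2B^2+\sum_{n\le N}2JB^2/n$. ∎

The proof suggests why reprocessing can hurt. A memoryless algorithm only increases $\Lambda$, and it can meet the parabola (5) while $D$ is still small. LaRank can lower $\Lambda$ again and go on making mistakes until $D$ is near $B^2/2$. We now show that both extremes occur.

### 4.2. k-best MIRA, SDM and passive-aggressive algorithms

Assume $m\ge2$, and define

$$\mu=\begin{cases}m&\text{for arbitrary features, or for unary features with }k\le(q-1)^T,\\[2pt] (m+1)^2/(4m)&\text{for unary features with }k>(q-1)^T.\end{cases}$$

In both cases $\mu>1$ and $\mu\ge m/4$. We first choose the losses that the algorithm should see, and then realize them with feature vectors.

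**Lemma 2.** *For each $\sigma\in(1/\mu,1)$ there is a function $\psi$ on sequences, additive over positions in the unary case, such that*

*(i) $0\le\psi\le2L$, and $\psi(y^*)>L(y^*)$ for $y^*=(1,0,\dots,0)$;*

*(ii) $\psi\le\sigma L$ on every set of $k$ sequences with the largest values of $\psi$;*

*(iii) sequences with equal $\psi$ have equal cost.*

*Proof.* Let $\zeta>0$ be small. For arbitrary features put $\psi(y^*)=1+\zeta$, put $\psi(y)=1+2\zeta$ if $L(y)\ge m$, and put $\psi=0$ elsewhere. Only sequences of cost at least $m$ are listed, so (i) and (ii) hold.

For unary features put $\psi=(1+\zeta)\psi_0$, where

$$\psi_0(y)=\mathbf 1[y_1\ne0]+\beta\,|\{t\ge2:y_t\ne0\}| .$$

If $k\le(q-1)^T$, take $\beta=\zeta$. Then only sequences of cost $T$ are listed, and their ratio $\psi/L$ tends to $1/T$ as $\zeta\to0$.

Otherwise take $\beta=2/(m+1)$, so that $2\beta-\beta^2=1/\mu$. Since $\psi_0\ge\beta L$ and at least $k$ sequences have cost at least $m$, each listed $y$ has $\psi_0(y)\ge\beta m$. If $y_1=0$, then $\psi_0/L=\beta\le1/\mu$. If $y_1\ne0$, then $1-\beta+\beta L\ge\beta m$. This gives $L\ge1/\beta$, and hence $\psi_0/L\le\beta+(1-\beta)\beta=1/\mu$.

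Finally, add a sufficiently small positive multiple of $L$ to $\psi$. This preserves all strict comparisons of values, preserves (i) and (ii), and gives (iii). ∎

Fix $\eta\in(0,1/2)$ and put $h=4/\eta$. Let $w_\perp$ be the component of $w$ orthogonal to $u$. Call the pair $(u,w)$ *admissible* if

$$\|u\|\ge h,\qquad\|w_\perp\|\ge h,\qquad0\le u\cdot w\le2\|u\|^2 .$$

For such a pair and any $\psi$ with $|\psi|\le2L$, define

$$v=\frac{w_\perp}{\|w_\perp\|^2},\qquad \Phi(y)=L(y)\Big(\frac{u}{\|u\|^2}+\Big(1-\frac{u\cdot w}{\|u\|^2}\Big)v\Big)-\psi(y)\,v .$$

Since $u\cdot v=0$, $w\cdot v=1$ and $\|v\|\le1/h$, we have

$$u\cdot\Phi=L,\qquad w\cdot\Phi=L-\psi,\qquad\|\Phi\|\le\eta L.\tag{6}$$

**Lemma 3.** *Let $(u,w)$ be admissible, let $e$ be a unit vector orthogonal to both, and let $\psi$ be as in Lemma 2. The example $\Delta F(y)=\Phi(y)+(1-\eta)L(y)e$ satisfies $\|\Delta F\|\le L=u\cdot\Delta F$, and it is unary if $\psi$ is additive. Each memoryless algorithm at $w$ makes a mistake on it. With $\theta=1-2\eta$ and $\bar a=\sigma/\theta$, its update satisfies*

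$$u\cdot(w'-w)=a\le\bar a,\qquad\|w'\|^2-\|w\|^2\ge2(1-\sigma)a+\theta a^2.\tag{7}$$

*Proof.* The properties of the example follow from its definition and (6), as does $\ell(w;y)=\psi(y)$. Thus $y^*$ has a strictly higher score than the correct sequence. For all $y,z$,

$$\Delta F(y)\cdot\Delta F(z)\ge\big((1-\eta)^2-\eta^2\big)L(y)L(z)=\theta L(y)L(z).$$

It follows that $\|w'-w\|^2\ge\theta a^2$. If $w'\ne w$, the sequence $y$ given by (P1) satisfies

$$\sigma L(y)\ge\psi(y)\ge(w'-w)\cdot\Delta F(y)\ge\theta aL(y),$$

so $a\le\bar a$. Finally, $w\cdot(w'-w)=\sum_y\alpha_y(L(y)-\psi(y))\ge(1-\sigma)a$. ∎

To start the construction we use the *anchor* of a vector $z$ with $\|z\|\ge1$. This is the unary example $\Delta F(y)=L(y)z/\|z\|^2$. At $w=\beta z$ with $\beta\le1$ its losses are $(1-\beta)L(y)$, and an update raises $\beta$ by $a/\|z\|^2$. By (P1), $\beta$ never exceeds 1. By (P2), an update either reaches $\beta=1$ or has $a\ge C$. So $\lceil\|z\|^2/C\rceil$ copies of the anchor take a memoryless algorithm from $0$ exactly to $z$.

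**Lemma 4.** *Fix a memoryless algorithm, $h$, a dimension $d\ge3$, and constants $\sigma\in(0,1)$, $\theta\ge0$, $\bar a>0$ with $\theta\bar a\le\sigma$. Suppose that for each admissible pair in $\mathbb R^d$, some example with $\|\Delta F\|\le L=u\cdot\Delta F$ causes a mistake and an update satisfying (7). Then anchors and these examples form a $B$-separable stream with*

$$M\ge(c-o(1))B^2,\qquad c=2(1-\sigma)/\bar a+\theta .$$

*Proof.* Use anchors to reach $w=z$, where $\|z\|=h+1$. Choose $u$ of norm $B$ with $u-z$ orthogonal to $z$. Then the anchors satisfy (2). Present the assumed examples for as long as $(u,w)$ is admissible.

Fix $\varepsilon\in(0,1)$. Suppose that $t$ such rounds have taken place, with $1\le t\le(1-\varepsilon)cB^2$, and let $X\le t\bar a$ be the sum of their sizes. By (7) and the Cauchy–Schwarz inequality,

$$\|w\|^2-\|z\|^2\ge2(1-\sigma)X+\frac{\theta X^2}t\ge\frac{cX^2}t\ge\frac{X^2}{(1-\varepsilon)B^2}.$$

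On the other hand,

$$\frac{(u\cdot w)^2}{B^2}=\frac{(\|z\|^2+X)^2}{B^2}\le\frac{\|z\|^4}{\varepsilon B^2}+\frac{X^2}{(1-\varepsilon)B^2}.$$

Subtracting gives $\|w_\perp\|^2\ge\|z\|^2-\|z\|^4/(\varepsilon B^2)$, which also holds for $t=0$. This is at least $h^2$ for large $B$. Since $c\bar a\le2$, we also have $0\le u\cdot w\le\|z\|^2+2(1-\varepsilon)B^2\le2B^2$ for large $B$. So the pair is still admissible, and the process lasts at least $(1-\varepsilon)cB^2$ rounds. ∎

**Theorem 2.** *Let $m\ge2$ and $C>0$. For each of MIRA, SDM, PA and RPA there are $B$-separable streams in $\mathbb R^3$, with the type of features specified in the definition of $\mu$, on which*

$$M\ge(2\mu-1-o(1))B^2 .$$

*Proof.* Lemmas 3 and 4 give the constant $c=\theta(2/\sigma-1)$. Let $\eta\to0$ and $\sigma\to1/\mu$. ∎

### 4.3. k-best LaRank algorithm

For LaRank we cut the construction into short blocks. Between the blocks we give reprocessing time to converge.

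**Theorem 3.** *Let $m\ge2$, $C>0$, $n_R\ge1$ and $\delta>0$. There are finite $B$-separable streams, fixed in advance and with the type of features specified in the definition of $\mu$, on which LaRank makes*

$$M\ge(\mu^2-o(1))B^2$$

*mistakes with probability at least $1-\delta$.*

*Proof.* Fix $\sigma,\eta,\theta,h$ as in Lemma 3 and $\varepsilon\in(0,1)$. Put

$$H=\frac{h^2+1}{\varepsilon},\qquad U_0=\frac{H^2}{\sigma^2},\qquad K=\Big\lceil\frac{(1-\varepsilon)\theta H}{\sigma^2}\Big\rceil,\qquad P=\Big\lfloor\frac{B^2-1-U_0}{H}\Big\rfloor .$$

Take orthonormal vectors $g,f_*,f_0,\dots,f_P$ and let $u_j=\sqrt{U_0}f_0+\sqrt H(f_1+\dots+f_j)$.

*Blocks.* For $1\le j\le P$, run SDM from $w=u_{j-1}$ on the examples of Lemma 3, with $u=u_j$, inside the span of $u_{j-1},f_j,f_*$. We check that this can be done for $K$ rounds. Write $U=\|u_j\|^2\ge U_0$. After $t<K$ rounds, the total size is $X\le t\sigma/\theta\le H/\sigma$. Since $\theta a^2-2\sigma a\ge-\sigma^2/\theta$, (7) gives

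$$u_j\cdot w=U-H+X,\qquad\|w\|^2\ge U-H+2X-t\sigma^2/\theta .$$

As $|X-H|\le H/\sigma\le U$, we obtain $0\le u_j\cdot w\le2U$ and

$$\|w_\perp\|^2\ge H-\frac{t\sigma^2}{\theta}-\frac{(X-H)^2}{U}\ge\varepsilon H-1=h^2 .$$

So the pair stays admissible. The resulting $K$ examples form *block $j$*.

The same examples cause $K$ mistakes from every starting point within some distance $d_j>0$ of $u_{j-1}$. Indeed, by Lemma 2(iii), sequences with tied losses have identical pairs $(\Delta F,L)$. Hence the set of pairs in each list is unchanged by a small perturbation of $w$. For a fixed set of pairs, the SDM update is the continuous map

$$w\mapsto\arg\min_x\Big(\tfrac12\|x-w\|^2+C\max_{y\in S\cup\{0\}}\ell(x;y)\Big).$$

Each mistake comes from a strict inequality, so the claim follows by induction over the block.

*The stream.* Call the anchor of $g$ the *idle* example. The stream begins with $\lceil1/C\rceil$ idle examples. Then, for $j=0,\dots,P$, stage $j$ consists of block $j$ (empty for $j=0$), followed by $\lceil\|u_j\|^2/C\rceil$ anchors of $u_j$, followed by a run of idle examples whose length is chosen below.

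The non-idle examples of stages $0,\dots,j$ satisfy $u_j\cdot\Delta F=L$, because $u_j-u_i$ is orthogonal to the features of stage $i\le j$. So $g+u_P$ shows that the stream is $B$-separable.

The idle examples are orthogonal to all others. An operation on one of them maximizes $\beta-\beta^2/2$, where $\beta=w\cdot g$, over an interval containing the current value. Thus $\beta=1$ after the initial idle examples, and later operations on idle examples leave $w$ unchanged. We ignore this coordinate from now on.

*Convergence.* We claim that $w\to u_j$ almost surely if the idle run of stage $j$ is continued forever. Let $I$ be the finite set of non-idle examples seen so far. Assign the unused multiplier of each example to its correct sequence, so that its multipliers sum to $C$. Since $u_j\cdot\Delta F=L$ on $I$,

$$D=\tfrac12\|u_j\|^2-\tfrac12\|w-u_j\|^2 .$$

Hence $\|w-u_j\|$ never increases. The anchors provide feasible multipliers $\lambda^*$ which represent $u_j$, and the derivative of $D$ in the direction $\lambda^*-\lambda$ equals $\|w-u_j\|^2$.

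Suppose $\|w-u_j\|\ge d>0$. Then some $i\in I$ contributes at least $d^2/|I|$ to this derivative. The partial derivatives of $D$ are the losses. So moving all the multiplier mass of example $i$ toward its largest-loss sequence also has derivative at least $d^2/|I|$. The full move changes $w$ by at most $2CT$ and is available to ProcessOld. A ProcessOld operation on $i$ therefore gains at least

$$\max_{0\le s\le1}\big(sd^2/|I|-2s^2C^2T^2\big)>0 .$$

The first ProcessOld operation after example $n$ draws this $i$ with conditional probability $1/n$. Since $\sum1/n$ diverges and $D$ is bounded, the conditional Borel–Cantelli lemma shows that $\|w-u_j\|$ almost surely falls below $d$. This proves the claim.

*Choice of lengths.* Choose the idle runs in order. Make the run before block $j$ so long that each of the following events has probability at most $\delta/(2P)$:

1. The block starts at distance more than $d_j$ from $u_{j-1}$.
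2. A non-idle example is drawn during the block.

The first requirement can be met by the claim. The second event has probability at most $JK(|I|+K)/n$ when $n$ examples precede the block, so it can be met too. With probability at least $1-\delta$, every block then causes $K$ mistakes. Thus

$$M\ge PK\ge\big((1-\varepsilon)\theta/\sigma^2-o(1)\big)B^2 .$$

Let $\varepsilon,\eta\to0$ and $\sigma\to1/\mu$. ∎

### 4.4. Restricted passive-aggressive algorithm

With the complete list and $C\ge1$, Theorem 1 bounds the mistakes of MIRA by $B^2$ and those of PA by $2B^2$. The restriction in RPA removes this benefit.

**Theorem 4.** *Let $q\ge3$, $T\ge4$, $C\ge1$ and $k\ge q^T$. For all sufficiently large $B$ there is a $B$-separable unary stream in $\mathbb R^4$ on which RPA makes at least $(T-3)B^2$ mistakes.*

In the construction, two incorrect sequences take turns as the prediction. When the sweep reaches either of them, the other has the larger loss, so neither is corrected. The details are in the Appendix.

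### 4.5. Independent examples and averaging

For the memoryless algorithms, the factor $T$ does not require an adversarial order of examples. It also survives the parameter averaging used in the experiments of [1].

**Theorem 5.** *Let $T\ge150$, $k\le(q-1)^T$ and $C\ge1$. For large $B$ there is a finitely supported, $B$-separable distribution on unary examples with the following property. Run any memoryless algorithm on $N=\lfloor10^{-5}TB^2\rfloor$ independent examples. With probability $1-o(1)$, both its final and its averaged parameters have sequence error at least $1-32/T$.*

The proof is in the Appendix. In comparison, Theorem 1 shows that a uniformly chosen iterate of MIRA with the complete list has expected error at most $B^2/N=O(1/T)$. We have not optimized the constants, so this separation is asymptotic in $T$.

## 5. Results and discussion

Table 1 collects the bounds.

| Algorithm | $k\le(q-1)^T$, unary or arbitrary features | Any $k$ with $m\ge2$, arbitrary features | Complete list |
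|---|---|---|---|
| MIRA, first epoch of SDM | $2T-1$ | $2m-1$ | at most 1 |
| PA | $2T-1$ | in $[2m-1,\,2m]$ | at most 2 |
| RPA | $2T-1$ | in $[2m-1,\,2T-1]$ | in $[T-3,\,2T-1]$ for $q\ge3$ |
| LaRank, $n_R\ge1$ | $T^2$ | $m^2$ | at most 1 |

**Table 1.** Worst-case value of $M/B^2$ on $B$-separable data, for $C\ge1$ and $B\to\infty$.

The number $m$ falls very slowly with $k$. At least half of all sequences have cost at least $T/2$, so $m\ge T/2$ whenever $k\le q^T/2$. For $j\ge1$, we have $m\le j$ exactly when

$$q^T-k<\sum_{i=0}^j\binom Ti(q-1)^i .$$

Fix $q$ and $C\ge1$, and let $k$ depend on $T$. Then MIRA, SDM, PA and LaRank have an $O(B^2)$ mistake bound uniformly in $T$ if and only if their lists *omit* at most polynomially many sequences. Since $\mu\ge m/4$, this holds for unary features too.

One well-chosen sequence is enough to obtain such a bound. If the prediction is added to the list, Lemma 1 holds with $m=1$. For $C\ge1$ and every $k$, the proof of Theorem 1 then gives $B^2$ for MIRA, SDM and LaRank, and $2B^2$ for PA. This is the idea of the prediction-based update of [2], and the lower bounds measure the cost of leaving it out.

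These are worst-case statements, and they use features that are strongly correlated across positions. They do not conflict with the gains reported in [1] for small $k$. The streams in Theorem 3 are very long. Some such length is necessary: by Theorem 1(c), order $m^2B^2$ expected mistakes require $1+J+J\ln N$ to be at least of order $m$.

## 6. Conclusion

On separable data, the worst case of loss-ranked k-best learning is governed by the $k$th largest Hamming cost. The dependence is linear for MIRA, PA and the first epoch of SDM, and quadratic for LaRank. Lists of length up to $(q-1)^T$ leave the leading constant unchanged, and with three or more labels RPA retains a linear dependence on $T$ even with the complete list. The exact constant for unary features with $k>(q-1)^T$, and the behavior of SDM in later epochs, remain open.

## Appendix

*(Proof of Theorem 4).* Labels greater than 2 are given the same features as label 2, so we describe only labels 1 and 2. For a small $\kappa>0$ put

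$$A=1+\kappa,\quad\zeta=\kappa^2,\quad s_1=\frac A{T-1}+\zeta,\quad\omega=\kappa s_1-\zeta>0,\quad\nu=\frac{2T\zeta+(T-3/2)\omega}{s_1}.$$

Both $\omega$ and $\nu$ tend to zero with $\kappa$. Given an admissible pair in $\mathbb R^4$, take orthonormal $e,e'$ orthogonal to $u$ and $w$. Define additive functions $\psi$ and $\chi$ by the following contributions, with zero for label 0.

| Position | Label | $\psi$ | $\chi$ |
|---|---|---|---|
| $1$ | 1 | $A$ | $0$ |
| $1$ | 2 | $A-2T\zeta$ | $e'/2-\nu e$ |
| $t\ge2$ | 1 | $\zeta$ | $e$ |
| $t\ge2$ | 2 | $-\zeta$ | $e'-\kappa e$ |

Use the example $\Delta F=\Phi+(1-\eta)(1+\kappa^2)^{-1/2}\chi$. By (6), it satisfies $\|\Delta F\|\le L=u\cdot\Delta F$, and its initial losses are $\psi$. The prediction is $(1,0,\dots,0)$, which is a mistake. All sequences with $y_1=1$ precede all others in the list, and the first is $(1,1,\dots,1)$.

We first trace the sweep with initial losses $\psi$ as if the feature differences were $\chi$. The first sequence has loss above $A$ and is accepted. The step is $s_1/(T-1)<C$, and it moves the parameters by $s_1e$. The four loss contributions become

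$$A,\qquad A+(T-3/2)\omega,\qquad-\frac A{T-1},\qquad\omega .$$

The prediction is now $(2,0,\dots,0)$. Each sequence with $y_1=1$ has loss at most $A+(T-2)\omega$ and is skipped, except for $(1,2,\dots,2)$, whose loss is $A+(T-1)\omega$. That sequence is accepted. The step is $s_2/(T-1)<C$, and it moves the parameters by $s_2(e'-\kappa e)$, where

$$s_2=\frac{A/(T-1)+\omega}{1+\kappa^2}.$$

The first contribution is still $A>1$. As $\kappa\to0$, the other three tend to

$$1-\frac1{2(T-1)},\qquad-\frac1{T-1},\qquad-\frac1{T-1}.$$

So for small $\kappa$ the prediction is again $(1,0,\dots,0)$, and it has strictly the largest loss. It has already been passed, because its initial loss exceeds that of $(1,2,\dots,2)$. All remaining sequences are therefore skipped.

Now fix $\kappa$ and let $\eta\to0$. The inner products of the true feature differences converge to those of $\chi$, uniformly over admissible pairs. The order of the list does not depend on $\eta$. All acceptance decisions and predictions above come from strict inequalities, apart from ties between copies of label 2. So for small $\eta$ the true sweep accepts the same two sequences, with steps arbitrarily close to those computed.

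Both accepted sequences have cost $T$ and initial loss close to 1. As in Lemma 3, $w\cdot(w'-w)=\sum_y\alpha_y(L(y)-\psi(y))$. Hence (7) holds with $\theta=0$, with $\sigma$ arbitrarily close to $1/T$, and with $\bar a$ arbitrarily close to $2T/(T-1)^2$. The constant in Lemma 4 is then arbitrarily close to $(T-1)^3/T^2$, which exceeds $T-3$. ∎

*(Proof of Theorem 5).* Put $\gamma^2=84/B^2$. Let $e_1,e_2,e_3$ be orthonormal. Each example draws a vector $\xi$ uniformly from $N^3$ further orthonormal vectors, and independently draws one of two types.

- With probability $32/T$ it is *rare*. Each incorrect label, at any position, contributes $\gamma(e_2-e_1)+\xi$ to $\Delta F$.
- Otherwise it is *ordinary*. An incorrect label contributes $\gamma(e_3-e_1-e_2)$ at position 1, and $\gamma e_1+\xi$ elsewhere.

For large $B$, each contribution has norm at most 2. Each has inner product 1 with $(e_1+2e_2+4e_3)/\gamma$, a vector of norm $B/2$. Halving the features thus gives a $B$-separable distribution. Equivalently, we work with the features above and the cap $C/4\ge1/4$.

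With probability $1-o(1)$, the drawn vectors $\xi$ are distinct, and every interval of at least $1/(8\gamma^2)$ rounds contains a fraction of rare examples in $[16/T,64/T]$. The second statement follows from Hoeffding's inequality and a union bound over at most $N^2$ intervals. Assume both. For large $B$ we also have $\gamma^2\le1/8$ and $1/(8\gamma^2)\le N\le T/(768\gamma^2)$.

As long as every incorrect label contributes a positive loss, the list contains only sequences of cost $T$, and these have identical features. All four algorithms then take the same total step $\alpha=\ell/\|\Delta F\|^2$, provided it is below the cap. Let $X$ be the sum of $\gamma^2\alpha$ over past ordinary rounds, and $Y$ the sum of $\gamma^2T\alpha$ over past rare rounds. The component of $\gamma w$ in the span of $e_1,e_2,e_3$ is

$$X\big((T-2)e_1-e_2+e_3\big)+Y(e_2-e_1).$$

For a fresh $\xi$, the loss contributions at the first position of an ordinary example, at its other positions, and at any position of a rare example are, respectively,

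$$1+(T-4)X,\qquad b:=1-(T-2)X+Y,\qquad1+(T-1)X-2Y .$$

We show by induction that $Y\le1/4$ and $b>0$ throughout. Under these conditions $(T-2)X<5/4$, so the three contributions lie in $[1,9/4]$, $(0,5/4]$ and $[1/2,3]$. They are positive, and the step is at most $3/T$, so the description above applies to the next round.

A rare round raises both $Y$ and $b$ by an amount in $[\gamma^2/4,3\gamma^2]$. There are at most $64N/T$ rare rounds, so $Y\le192\gamma^2N/T\le1/4$. In an ordinary round $\|\Delta F\|\ge T-1$, so $b$ falls by at most

$$\gamma^2(T-2)\frac{(T-1)b+9/4}{(T-1)^2}\le\gamma^2\Big(b+\frac3T\Big).$$

Suppose $b$ first becomes non-positive in round $t_1$. Let $t_0\le t_1$ be the last round that starts with $b>1/T$. It exists because initially $b=1$. After round $t_0$ we have $b\ge(1-4\gamma^2)/T\ge1/(2T)$. Each of the next $s=t_1-t_0$ rounds lowers $b$ by at most $4\gamma^2/T$, so $s\ge1/(8\gamma^2)$. These rounds therefore include at least $16s/T$ rare ones, which together raise $b$ by at least $4\gamma^2s/T$. Hence $b\ge1/(2T)$ after round $t_1$, a contradiction.

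It follows that every iterate satisfies $w\cdot\gamma(e_3-e_1-e_2)=-(T-4)X\le0$, with strict inequality after the first ordinary round. Thus the final and the averaged parameters both prefer $(1,0,\dots,0)$ to the correct sequence on every ordinary example. ∎
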